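\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\Avg}{\mathrm{Avg}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\AoM}{\textup{Avg-of-Max}}
\newcommand{\MoA}{\textup{Max-of-Avg}}
\newcommand{\fav}{\mathrm{top}}

\title{\bf Short Proofs of the Deterministic Metric Distortion Bounds for Two Group-Fair Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit single-winner metric voting with agents divided into $k$ groups that the mechanism cannot see. Amanatidis, Anshelevich, Jerrett and Voudouris determined the optimal distortion of deterministic mechanisms in this model. For {\em Max-of-Avg}, and for {\em Avg-of-Max} with equal-sized groups, it is $3$ given the distances and $5$ given only rankings, in the worst case over $k$. For Avg-of-Max with $k$ groups of any sizes, the two values are $k$ and $2k+1$. We give a shorter, self-contained proof of these results. All the lower bounds come from arranging the agents in an array, whose columns serve as groups for one objective and whose rows serve as groups for the other. The upper bounds follow from three elementary inequalities. One of them also gives the refined full-information bound of $3-2\mu/n$ for Max-of-Avg, with $n$ agents and smallest group size $\mu$, by a single summation in place of a characterization of worst-case instances.
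\end{abstract}

\section{Introduction}\label{sec:intro}

A voting mechanism seldom knows everything that determines the quality of an outcome. Its {\em distortion} measures the price of this ignorance, as the largest possible ratio between the cost of the alternative it selects and the cost of the best one. In the metric model, the cost of an alternative to an agent is the distance between them. Usually these distances are the missing information, and the mechanism sees only the rankings they induce.

\citet{AAJV24} studied a second kind of missing information. In their model the agents belong to groups, and an alternative is judged either by the average distance in the worst-off group (Max-of-Avg) or by the distance of each group's worst-off member, averaged over the groups (Avg-of-Max). A {\em group-oblivious} mechanism must choose without knowing who belongs to which group. Their main result, which they establish in twelve separate theorems, is the exact distortion that such mechanisms can achieve.

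\subsection{Our Contribution}

We give a simpler proof of this result. The upper bounds are for the same mechanisms as in the original, and the lower bounds hold under the same restrictions.

\begin{theorem}[\citealp{AAJV24}]\label{thm:main}
The optimal distortion of deterministic group-oblivious mechanisms is as shown in Table~\ref{tab:overview}. All lower bounds hold with two alternatives on a line, and those of $3$ and $5$ hold with groups of equal size.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
 & Full information & Ordinal information \\ \hline
Max-of-Avg & $3$ & $5$ \\
Avg-of-Max, equal-sized groups & $3$ & $5$ \\
Avg-of-Max, $k$ groups of any sizes & $k$ & $2k+1$ \\ \hline
Proved in & Theorems~\ref{thm:full:lower}, \ref{thm:full:upper} & Theorems~\ref{thm:ord:lower}, \ref{thm:ord:upper}
\end{tabular}
\caption{The tight bounds. The values $3$ and $5$ are suprema over all numbers of groups.}
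\label{tab:overview}
\end{table}

The savings are as follows. Comparisons and theorem numbers refer to the April 2024 arXiv version of their paper.
\begin{itemize}
\item {\em Max-of-Avg needs no lower bounds of its own.} In any matrix, the largest row average is at most the average of the column maxima. Because of this, one calculation serves both objectives (Lemma~\ref{lem:array}), and the six lower bounds reduce to one placement of the agents for each type of information. In particular, the construction in their Theorem~4.1, with positions tuned to equalize the group averages, is not needed.

\item {\em The upper bounds need no decomposition of the agents.} The four bounds of $3$ and $5$ all follow from Lemma~\ref{lem:plus2}, and the bounds of $k$ and $2k+1$ take a line each. This removes the partition into transversals and the bijection in their Theorem~3.4, and the division of the groups into two types in their Theorem~4.7.

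\item {\em The refined bound needs no worst-case instance.} Their longest argument, for the bound of $3-2\mu/n$ (Theorem~A.1), transforms the instance twice and then optimizes over two parameters in two cases. We replace it with one summation (Theorem~\ref{thm:refined}).
\end{itemize}
For completeness, Section~\ref{sec:aware} recovers their remaining results, which concern known groups with either two alternatives or known distances between alternatives. There we observe that their two theorems on mechanisms for two alternatives are special cases of the theorem for known distances. None of our proofs relies on an outside result.

\subsection{Related Work}

Distortion originates with \citet{PR06}, and its metric version with \citet{ABEPS18}. For the average distance, \citet{GHS20} reached the optimal deterministic ordinal bound of $3$ through perfect matchings in domination graphs, and \citet{KK22} found the very short {\sc PluralityVeto} construction of such a matching. We reproduce both arguments in Section~\ref{sec:ordinal}.

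The two objectives are due to \citet{AFV22}, who used them for distributed voting. Inequality~\eqref{eq:gap} below is standard, and appears both in their work and in that of \citet{AAJV24}, whose Lemma~4.2 already sums its second half over all agents in the ordinal case. Lemma~\ref{lem:plus2} adapts the bound of $2+\alpha$ in Theorem~3.4 of \citet{AFV22}. Earlier, \citet{GHK18} proved the same additive loss of $2$ for the sum of the $\ell$ largest distances. The argument in Section~\ref{sec:aware} is the projection technique of \citet{AZ21}, which \citet{V26} has recently applied to facility assignment with unknown groups.

Our hard instances also build on those of \citet{AAJV24}. Read by columns, three of our four arrays are the instances of their Theorems~3.5, 4.4 and~4.6, up to scaling and a small perturbation. The fourth uses the locations of the instance shared by their Theorems~3.1 and~3.3, with different multiplicities. What we add is the passage from columns to rows and the resulting common analysis.

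\section{Preliminaries}\label{sec:prelim}

There are $n$ {\em agents}, forming a set $N$, and a finite set of {\em alternatives}. All are located in a metric space with distance $d$, and locations may coincide. A partition $G$ divides $N$ into $k\ge2$ nonempty {\em groups}. We write $n_g$ for the size of group $g$, and call the groups {\em symmetric} if their sizes are equal. For an alternative $x$, let
\[
\MoA(x)=\max_{g\in G}\frac1{n_g}\sum_{i\in g}d(i,x),
\qquad
\AoM(x)=\frac1k\sum_{g\in G}\max_{i\in g}d(i,x).
\]
We write $\cost$ for the objective under discussion, and $o$ for an alternative that minimizes it.

All mechanisms are deterministic. A {\em full-information} mechanism sees the distances. An {\em ordinal-information} mechanism sees only each agent's ranking of the alternatives from nearest to farthest, in which equidistant alternatives may appear in either order. The first choice of agent $i$ is $\fav(i)$. A mechanism is {\em group-aware} if it also sees $G$, and {\em group-oblivious} otherwise. Its {\em distortion} is the supremum over instances of $\cost(w)/\cost(o)$, where $w$ is its output and $0/0=1$.

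\subsection{Three Inequalities}

Let $\Avg(x)$ and $\Max(x)$ be the average and the maximum of $d(i,x)$ over all agents. For all alternatives $w,x$ and every agent $j$,
\begin{align}
\cost(w)-\cost(o)&\le d(w,o)\le d(j,w)+d(j,o) &&\text{for both objectives;}\label{eq:gap}\\
\Avg(x)&\le\cost(x) &&\text{for Max-of-Avg, and symmetric Avg-of-Max;}\label{eq:avg}\\
\cost(x)&\le\Max(x)\le k\cdot\cost(x) &&\text{for Avg-of-Max.}\label{eq:max}
\end{align}
For \eqref{eq:gap}, replacing $o$ by $w$ increases each agent's distance by at most $d(w,o)$, and hence increases any average or maximum by at most that much. For \eqref{eq:avg}, $\Avg(x)$ is a weighted mean of the group averages, so it is at most the largest of them. With symmetric groups the weights are all $1/k$, and each group's average is at most its maximum. For \eqref{eq:max}, the largest of the $k$ group maxima lies between their mean and their sum.

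\begin{lemma}\label{lem:plus2}
Consider Max-of-Avg, or Avg-of-Max with symmetric groups. If $\Avg(w)\le\alpha\cdot\Avg(o)$ for some $\alpha\ge0$, then $\cost(w)\le(\alpha+2)\cdot\cost(o)$.
\end{lemma}

\begin{proof}
Averaging \eqref{eq:gap} over $j\in N$ gives $\cost(w)-\cost(o)\le(\alpha+1)\cdot\Avg(o)$. Now apply \eqref{eq:avg}.
\end{proof}

\subsection{Arrays of Agents}

Our lower bounds use two alternatives on the real line, $a$ at $0$ and $b$ at $2$. We list the agents in an {\em array} with $q\ge2$ columns. The top agent of each column is its {\em head}. Each of the first $s$ columns has $t\ge1$ more agents, and these $st$ agents form the {\em block}. In a {\em bare} array there is nobody else. In a {\em padded} array each of the other columns receives $t$ {\em padding} agents, which completes a rectangle with $t+1$ rows; see Figure~\ref{fig:arrays}.

Once the agents are placed on the line, let $H$ be the average distance of the heads from $a$. Let $R$ be the average, over the columns, of the largest distance from $b$ in the column. Call the input of a mechanism {\em balanced} if it is unchanged when we exchange the names $a$ and $b$ and suitably permute the names of the agents.

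\begin{lemma}\label{lem:array}
If an array with $R>0$ gives a group-oblivious mechanism a balanced input, then its distortion is at least $H/R$ for Avg-of-Max with $q$ groups. If the array is padded, then the bound $H/R$ holds for both objectives with symmetric groups.
\end{lemma}

\begin{proof}
The mechanism outputs the same name before and after the renaming, so in one of the two instances it selects the alternative at $0$. We may therefore assume that $a$ wins, whatever the groups are. With the columns as groups, $\AoM(a)\ge H$ and $\AoM(b)=R$. In a padded array the columns have equal size, and so do the rows. With the rows as groups, $\MoA(a)\ge H$ because the heads form a row, and $\MoA(b)\le R$ because every row has exactly one agent from each column.
\end{proof}

\begin{figure}[ht]
\[
\begin{array}{|rrrrrrrrr|}\hline
3&3&3&3&3&3&3&3&3\\ \hline
\mathbf{-1}&\mathbf{-1}&\mathbf{-1}&1&1&1&1&1&1\\
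\mathbf{-1}&\mathbf{-1}&\mathbf{-1}&1&1&1&1&1&1\\
\mathbf{-1}&\mathbf{-1}&\mathbf{-1}&1&1&1&1&1&1\\ \hline
\end{array}
\qquad\qquad
\begin{array}{|rrrrrr|}\hline
3&3&3&3&2&2\\ \hline
\mathbf1&\mathbf1&\mathbf1&\mathbf1&2&2\\
\mathbf1&\mathbf1&\mathbf1&\mathbf1&2&2\\
\mathbf1&\mathbf1&\mathbf1&\mathbf1&2&2\\ \hline
\end{array}
\]
\caption{The padded arrays with $t=3$ for full information (left) and ordinal information (right). Each entry is the position of one agent. The heads are in the top row and the block is in bold.}
\label{fig:arrays}
\end{figure}

\section{Full-Information Group-Oblivious Mechanisms}\label{sec:full}

We first prove the lower bounds. Since the mechanism sees the distances, we balance its input by making the block the mirror image of the heads.

\begin{theorem}\label{thm:full:lower}
With two alternatives on a line, every full-information group-oblivious mechanism has distortion
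\textup{(i)} at least $3$ for each objective with symmetric groups, and
\textup{(ii)} at least $k$ for Avg-of-Max with $k$ groups of any sizes.
\end{theorem}

\begin{proof}
Take $q=st$, so that there are as many heads as block agents. Put the heads at $2+z$, the block at $-z$, and any padding at $1$. Reflection about $1$ shows that the input is balanced, so Lemma~\ref{lem:array} applies with $H=2+z$.

(i) Use a padded array with $s=t\ge2$ and $z=1$. The largest distance from $b$ is $3$ in $t$ of the $t^2$ columns and $1$ in the others. Hence $H/R=3/(1+2/t)$, which tends to $3$ as $t$ grows.

(ii) Use a bare array with $s=1$, $t=k$ and $z=0$. Then $R=2/k$ and $H/R=k$.
\end{proof}

Minimizing the average or the maximum distance matches these bounds.

\begin{theorem}\label{thm:full:upper}
\textup{(i)} Selecting any minimizer of $\Avg$ has distortion at most $3$ for Max-of-Avg, and for Avg-of-Max with symmetric groups.
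\textup{(ii)} Selecting any minimizer of $\Max$ has distortion at most $k$ for Avg-of-Max.
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:plus2} with $\alpha=1$. For (ii), \eqref{eq:max} gives $\cost(w)\le\Max(w)\le\Max(o)\le k\cdot\cost(o)$.
\end{proof}

For the refined bound we again sum \eqref{eq:gap} over the agents, except that one group admits a better inequality.

\begin{theorem}\label{thm:refined}
For Max-of-Avg, every minimizer $w$ of $\Avg$ satisfies $\cost(w)\le(3-2\mu/n)\cdot\cost(o)$, where $\mu=\min_{g\in G}n_g$.
\end{theorem}

\begin{proof}
Let $\Delta=\cost(w)-\cost(o)$, and let $g$ be a group whose average distance from $w$ is $\cost(w)$. Every group has average distance at most $\cost(o)$ from $o$. In particular, $n_g\Delta\le\sum_{j\in g}\big(d(j,w)-d(j,o)\big)$. Adding \eqref{eq:gap} for each $j\notin g$ gives
\[
n\Delta\le\sum_{j\in N}\big(d(j,w)-d(j,o)\big)+2\sum_{j\notin g}d(j,o)\le 0+2(n-n_g)\cdot\cost(o).
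\]
Divide by $n$ and use $n_g\ge\mu$.
\end{proof}

\section{Ordinal-Information Group-Oblivious Mechanisms}\label{sec:ordinal}

When only rankings are visible, the input is balanced as soon as exactly half of the agents rank $a$ first. We let the block be that half.

\begin{theorem}\label{thm:ord:lower}
With two alternatives on a line, every ordinal-information group-oblivious mechanism has distortion
\textup{(i)} at least $5$ for each objective with symmetric groups, and
\textup{(ii)} at least $2k+1$ for Avg-of-Max with $k$ groups of any sizes.
\end{theorem}

\begin{proof}
Put the block at $1$ and let it rank $a$ first. Put the $s$ heads above the block at $3$ and everyone else at $2$, so that all agents outside the block rank $b$ first. Then $H=2+s/q$ and $R=s/q$, and Lemma~\ref{lem:array} gives the bound $1+2q/s$ whenever $n=2st$.

(i) A padded array with $s=t+1$ and $q=2t$ has $n=2t(t+1)=2st$. The bound is $5-4/(t+1)$, which tends to $5$ as $t$ grows.

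(ii) A bare array with $s=1$ and $t=q=k$ has $n=2k=2st$. The bound is $2k+1$.
\end{proof}

Equidistant agents are not essential here: moving the block slightly towards $a$ changes $H/R$ by an arbitrarily small amount.

For the upper bounds, call $w$ a {\em matching winner} if some permutation $\pi$ of $N$ satisfies $d(i,w)\le d(i,\fav(\pi(i)))$ for all $i$. This is the condition that the domination graph of $w$ has a perfect matching \citep{GHS20}.

The {\sc PluralityVeto} rule of \citet{KK22} finds a matching winner from the rankings alone. Each agent $j$ puts a token labeled $\fav(j)$ into a pool. Then each agent in turn removes a token whose label she ranks lowest among those remaining. The winner $w$ is the label of the last token removed. Let $\pi(i)$ be the agent whose token $i$ removed. The last token was available at every turn, so each $i$ ranks $w$ at least as high as $\fav(\pi(i))$, as required. Since $w$ is also some agent's first choice, this rule meets both hypotheses of the next theorem.

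\begin{theorem}\label{thm:ord:upper}
\textup{(i)} Selecting any matching winner has distortion at most $5$ for Max-of-Avg, and for Avg-of-Max with symmetric groups.
\textup{(ii)} Selecting any agent's first choice has distortion at most $2k+1$ for Avg-of-Max.
\end{theorem}

\begin{proof}
(i) For each agent $i$ and $j=\pi(i)$,
\[
d(i,w)\le d(i,\fav(j))\le d(i,o)+d(j,o)+d(j,\fav(j))\le d(i,o)+2d(j,o).
\]
As $\pi$ is a permutation, averaging over $i$ gives $\Avg(w)\le3\cdot\Avg(o)$. Apply Lemma~\ref{lem:plus2}.

(ii) If $w=\fav(j)$, then \eqref{eq:gap} and \eqref{eq:max} give $\cost(w)-\cost(o)\le2d(j,o)\le2k\cdot\cost(o)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Group-Aware Mechanisms}\label{sec:aware}

Suppose now that the mechanism sees the groups and the rankings. Let $\cost'(x)$ be the cost that $x$ would have if every agent $i$ were moved to $\fav(i)$. It can be computed whenever the distances between alternatives are known.

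\begin{theorem}[\citealp{AAJV24}]\label{thm:aware}
Suppose that the distances between alternatives are known, or that there are only two alternatives. For each objective, the optimal distortion of ordinal-information group-aware mechanisms is $3$, and selecting any minimizer of $\cost'$ attains it.
\end{theorem}

\begin{proof}
For the lower bound, take two alternatives at distance $2$ and two singleton groups with opposite rankings. Put the winner at $0$, its supporter at $1$, and the loser at $2$. The ratio is $3$ for Max-of-Avg if the other agent is at $3$, and for Avg-of-Max if she is at $2$.

For the upper bound, note that $|d(i,x)-d(\fav(i),x)|\le d(i,\fav(i))\le d(i,o)$ for all $i$ and $x$. Both objectives are monotone and subadditive in the vector of distances, so $|\cost(x)-\cost'(x)|\le\cost(o)$. A minimizer $w$ of $\cost'$ therefore satisfies
\[
\cost(w)\le\cost'(w)+\cost(o)\le\cost'(o)+\cost(o)\le3\cdot\cost(o).
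\]
With two alternatives $a$ and $b$, the distance $d(a,b)$ only scales $\cost'$, so a minimizer can be found without knowing it.
\end{proof}

This also covers the two mechanisms that \citet{AAJV24} analyze separately for two alternatives. For Max-of-Avg, $\cost'(a)$ is $d(a,b)$ times the largest share of any group that ranks $b$ first. An alternative with the largest share in any one group thus minimizes $\cost'$, and this is their {\sc Group-Proportional-Majority}. For Avg-of-Max, $\cost'(a)$ is $d(a,b)$ times the fraction of groups that are not unanimous for $a$. An alternative with the most unanimous groups thus minimizes $\cost'$. This is their {\sc Group-Score}, which awards two points for a unanimous group and one point to each side for a divided one.

\section{Conclusion and Open Problems}\label{sec:conclusion}

The group-oblivious upper bounds in Table~\ref{tab:overview} use the objectives only through \eqref{eq:gap}--\eqref{eq:max}, and the lower bounds only through the rows and columns of an array. Two questions lie beyond these arguments. Like the original constructions, ours approach $3$ and $5$ only as the number of groups grows, so they do not determine the optimal distortion for a fixed number of symmetric groups. We also do not address the question of \citet{AAJV24} about group-aware mechanisms that have only rankings and face more than two alternatives.

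\begin{thebibliography}{9}

\bibitem[Amanatidis et~al.(2024)]{AAJV24}
G.~Amanatidis, E.~Anshelevich, C.~Jerrett, and A.~A. Voudouris.
Metric distortion under group-fair objectives.
arXiv:2404.14180, 2024. Journal version in {\em Autonomous Agents and Multi-Agent Systems}, 40:14, 2026.

\bibitem[Anshelevich et~al.(2018)]{ABEPS18}
E.~Anshelevich, O.~Bhardwaj, E.~Elkind, J.~Postl, and P.~Skowron.
Approximating optimal social choice under metric preferences.
{\em Artificial Intelligence}, 264:27--51, 2018.

\bibitem[Anshelevich et~al.(2022)]{AFV22}
E.~Anshelevich, A.~Filos-Ratsikas, and A.~A. Voudouris.
The distortion of distributed metric social choice.
{\em Artificial Intelligence}, 308, 2022. Theorem numbering as in arXiv:2107.05456.

\bibitem[Anshelevich and Zhu(2021)]{AZ21}
E.~Anshelevich and W.~Zhu.
Ordinal approximation for social choice, matching, and facility location problems given candidate positions.
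{\em ACM Transactions on Economics and Computation}, 9(2), 2021. arXiv:1805.03103.

\bibitem[Gkatzelis et~al.(2020)]{GHS20}
V.~Gkatzelis, D.~Halpern, and N.~Shah.
Resolving the optimal metric distortion conjecture.
In {\em Proceedings of FOCS}, 2020. arXiv:2004.07447.

\bibitem[Goel et~al.(2018)]{GHK18}
A.~Goel, R.~Hulett, and A.~K. Krishnaswamy.
Relating metric distortion and fairness of social choice rules.
arXiv:1810.01092, 2018.

\bibitem[Kizilkaya and Kempe(2022)]{KK22}
F.~E. Kizilkaya and D.~Kempe.
Plurality Veto: A simple voting rule achieving optimal metric distortion.
In {\em Proceedings of IJCAI}, 2022.

\bibitem[Procaccia and Rosenschein(2006)]{PR06}
A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In {\em Proceedings of the Workshop on Cooperative Information Agents}, 2006.

\bibitem[Voudouris(2026)]{V26}
A.~A. Voudouris.
Group-fair metric distortion of facility assignment problems.
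arXiv:2608.16252, 2026.

\end{thebibliography}

\end{document}
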